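# How small can a localized sketch be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A localized sketch compresses each of the $J$ row blocks of a matrix separately, so the sketching matrix is block diagonal. Srinivasa, Davenport and Romberg proposed random sketches of this form whose size on incoherent data grows as $1/\epsilon^2$. We determine how far this size can be reduced by any choice of the diagonal blocks. Let $\Lambda$ be the sum of the spectral coherences of the blocks. For $\Lambda\ge3$ and large rank $d$, we show that a subspace embedding needs
$$\Theta\big(d\cdot\min\{\sqrt J,\ (\Lambda/\epsilon)^{2/3},\ 1/\epsilon^2\}\big)$$
rows in the worst case. On spectrally incoherent data, the optimal dependence on the accuracy is therefore $\epsilon^{-2/3}$. For products of matrices with stable rank $k$, the optimal size is $k\min\{\sqrt\Lambda/\epsilon,\,1/\epsilon^2\}$, up to a factor $O(\log^2(1/\epsilon))$ and $O(\log(1/\epsilon))$ extra rows per block.

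## 1 Introduction

Sketching replaces a tall matrix by a few linear combinations of its rows, and their number governs the cost of all later computation. We study two standard guarantees. Let $A$ have $\widetilde N$ rows and rank $d$, and let $U$ be an orthobasis for its column space. A matrix $S\in\mathbb R^{\widetilde M\times\widetilde N}$ is a subspace embedding for $A$ if
$$\|(SU)^T(SU)-I\|\le\epsilon. \tag{1}$$
It approximates the product of $W$ and $Y$ if
$$\|(SW)^T(SY)-W^TY\|\le\epsilon\|W\|\|Y\|. \tag{2}$$

Suppose now that the rows are held at $J$ sites, and that rows from different sites may not be combined. The sketching matrix must then be block diagonal:
$$S_DA=\begin{bmatrix}S_1&&\\&\ddots&\\&&S_J\end{bmatrix}\begin{bmatrix}A_1\\ \vdots\\ A_J\end{bmatrix},\qquad S_j\in\mathbb R^{M_j\times N},\qquad \widetilde M=\sum_jM_j .$$
This is the localized model of Srinivasa, Davenport and Romberg [1]. They draw Gaussian blocks whose sizes depend on the data. For incoherent data, they state the bounds $\widetilde M=O(d/\epsilon^2)$ for (1) and $\widetilde M=O(k/\epsilon^2)$ for (2), where $k$ bounds the stable ranks.

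These bounds agree with those for dense oblivious sketches. However, the sketches in [1] are not oblivious, and a dense sketch that depends on the data satisfies (1) with only $d$ rows. How much of the factor $1/\epsilon^2$ is forced by the block structure? Does incoherence reduce it?

Existing tools give two partial answers. i) Selecting and reweighting rows is a block diagonal operation, and $O(d/\epsilon^2)$ rows always suffice [2]. ii) On spectrally incoherent data, one can sample $O(\epsilon^{-2}\log d)$ whole blocks and then apply the rank bound for semidefinite programs [4, 5]. This gives $O(d\sqrt{\log d}/\epsilon)$ rows.

Neither answer has the right exponent. We construct incoherent matrices on which every block diagonal embedding has $\Omega(d/\epsilon^{2/3})$ rows, and we prove a matching upper bound. The upper bound uses the freedom of each sketched row to move anywhere in the row space of its block.

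Our lower bounds hold however the blocks $S_j$ are designed, even with unlimited communication between sites. Our sketches are applied locally, but they are designed with knowledge of all the data. They show what the block diagonal format permits, and we make no claim about the cost of finding them.

### 1.1 Related work

The closest general results are the row selection theorems of Batson, Spielman and Srivastava [2] and Cohen, Nelson and Woodruff [3]. They give $O(d/\epsilon^2)$ rows for (1) and $O(k/\epsilon^2)$ rows for (2). They do not combine rows within a block.

Sums of positive semidefinite matrices are sparsified in [6, 7]. There, each summand receives a scalar weight, and the cost is the number of summands kept. We replace each summand by any positive semidefinite matrix within its range, and the cost is the total rank. The term $d\sqrt J$ in our upper bound follows from the rank bound of Barvinok [4] and Pataki [5], and is not new.

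In the distributed setting, Ghadiri et al. [8] use block leverage scores to build subspace embeddings with little communication. The embedding size is still proportional to $1/\epsilon^2$. Huang et al. [9] obtain the covariance form of (2) with $k\sqrt J/\epsilon$ rows, up to logarithmic factors, by sampling local singular vectors. Our bound replaces $J$ by the total coherence, which is at most $J$ and can stay bounded as $J$ grows.

Our proofs borrow several ideas. Walking in a subspace of small codimension comes from discrepancy theory [10], and was applied to sparsification in [11, 12]. The moving barrier comes from [2]. Growing a solution from the origin by steps with no first-order effect resembles the Hessian descent of Subag [13]. The walks in [11, 12] change the weights of fixed rows, whereas ours changes the rows themselves. Our first example is a block version of the complete graph, the usual hard case for sparsification [2], with two blocks added to make it incoherent.

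## 2 Main results

We first define the parameters, and then give upper and lower bounds for each problem.

### 2.1 Stable rank and total coherence

**Stable rank:** We write $\operatorname{sr}(W)=\|W\|_F^2/\|W\|^2$.

**Coherence:** Partition $U$ into blocks $U_1,\dots,U_J$ in the same way as $A$. The block sizes in [1] are proportional to
$$\Gamma(U_j)=\min\big(N\|U_j\|_\infty^2,\ \|U_j\|^2\big),$$
where $\|\cdot\|_\infty$ is the largest absolute entry. We use the second, spectral term, and define the *total coherence* of $A$ as $\sum_j\|U_j\|^2$. It does not depend on the orthobasis, and it lies between $1$ and $\min(J,d)$. The letter $\Lambda$ always denotes an upper bound on it. Proposition 1 treats the entrywise term.

**Effective number of blocks:** We set $J_*=\min\{J,\ \Lambda\epsilon^{-2}\log(2d)\}$.

The block height $N$ is unrestricted, and $M_j=0$ is allowed. Implied constants are absolute unless stated otherwise.

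### 2.2 Sample complexity bounds for localized sketching

#### Localized subspace embeddings

**Theorem 1.** *Let $0<\epsilon\le1/4$.*

*(a) Let $A$ have rank $d$, $J$ blocks and total coherence at most $\Lambda$. Then some block diagonal $S_D$ satisfies (1) with*
$$\widetilde M=O\Big(\min\Big\{d\sqrt J,\ \ d(\Lambda/\epsilon)^{2/3}+J_*\log(1/\epsilon),\ \ d/\epsilon^2\Big\}\Big).$$

*(b) If $\Lambda\ge3$ and $d\ge J_*$, there is such a matrix $A$ for which every block diagonal $S_D$ satisfying (1) has*
$$\widetilde M=\Omega\Big(d\cdot\min\big\{\sqrt J,\ (\Lambda/\epsilon)^{2/3},\ 1/\epsilon^2\big\}\Big).$$
*It can be chosen so that $\Gamma(U_j)\le\|U_j\|^2\le2\Lambda/J$ for every $j$.*

When $d\ge J_*$, the additive term in (a) is $O(d/\epsilon^{2/3})$, so the two bounds agree up to a constant. Taking $\Lambda=3$ in (b) gives $\Gamma(U_j)=O(1/J)$ for all $j$, which is the most favorable case in [1].

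#### Localized matrix multiplication

**Theorem 2.** *Let $0<\epsilon\le1/4$, $k\ge2$ and $1\le\Lambda\le J$.*

*(a) Let $\operatorname{sr}(W),\operatorname{sr}(Y)\le k$, and let $[W\ \,Y]$ have rank $d$, $J$ blocks and total coherence at most $\Lambda$. Then some block diagonal $S_D$ satisfies (2) with*
$$\widetilde M=O\Big(\min\Big\{\frac{k\sqrt\Lambda}{\epsilon}\log^2\frac1\epsilon+J_*\log\frac1\epsilon,\ \ \frac k{\epsilon^2}\Big\}\Big).$$

*(b) There is a pair $W=Y$ with stable rank at most $k$, $J$ blocks and total coherence at most $\Lambda$ for which every block diagonal $S_D$ satisfying (2) has*
$$\widetilde M=\Omega\big(k\min\{\sqrt\Lambda/\epsilon,\ 1/\epsilon^2\}\big).$$

In terms of the spectral coherence, the bound of [1] is $O(k\Lambda/\epsilon^2)$. Up to the logarithmic terms, Theorem 2 replaces the factor $\Lambda/\epsilon^2$ by its square root.

The case $J=1$ of (b) shows that unstructured sketches can also need $\Omega(k/\epsilon)$ rows. For bounded $\Lambda$, localization thus has only a logarithmic worst-case cost for multiplication, apart from the additive term. For subspace embeddings it costs a factor $\epsilon^{-2/3}$.

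#### Ridge regression

Let $x_*$ minimize $f(x)=\|Ax-b\|^2+\lambda\|x\|^2$, and let $\hat x$ minimize $\|S_D(Ax-b)\|^2+\lambda\|x\|^2$. For a single $\lambda$, a sketch that depends on all the data can give $\hat x=x_*$ with one row per block (Appendix C). We therefore ask for one sketch that serves every $\lambda$.

**Corollary 1.** *Let $[A\ \,b]$ have rank $d$ and total coherence at most $\Lambda$, and let $0<\epsilon\le1$. Some block diagonal $S_D$ with $O\big(d(\Lambda^2/\epsilon)^{1/3}+J\log(2/\epsilon)\big)$ rows gives $f(\hat x)\le(1+\epsilon)f(x_*)$ for all $\lambda>0$ simultaneously.*

We do not claim that this bound is optimal.

#### The entrywise coherence term

The two terms in $\Gamma$ behave differently. If only the entrywise term is small, the rate $1/\epsilon^2$ cannot be improved.

**Proposition 1.** *For every $0<\epsilon\le1/5$ there are matrices of arbitrarily large rank $d$, with an orthobasis satisfying $\sum_j\Gamma(U_j)\le8$, for which every block diagonal $S_D$ satisfying (1) has $\Omega(d/\epsilon^2)$ rows.*

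## 3 Examples

This section proves all the lower bounds. We use the fact that an $r\times r$ matrix $T$ of rank at most $m$ satisfies
$$\|T-\omega I_r\|_F^2\ge\omega^2(r-m). \tag{3}$$
This follows by restricting to the kernel of $T$. Blocks are padded with zero rows to a common height, and zero blocks are added as needed.

### 3.1 A hard matrix for subspace embedding

Fix an integer $1\le n\le d/2$ and a weight $0<\omega\le1/n$, and let $r=\lfloor d/(2n)\rfloor$. Among the $d$ coordinates, choose $n$ left groups and $n$ right groups, all disjoint and of size $r$. Let $E_a,F_b\in\mathbb R^{r\times d}$ select the $a$-th left group and the $b$-th right group. The matrix $A$ has two kinds of blocks.

- There are two *heavy* blocks. One consists of the rows of $I_d$ indexed by the left coordinates. The other consists of the remaining rows of $I_d$.
- There are $n^2$ *light* blocks $A_{ab}=\sqrt\omega\,(E_a+F_b)$.

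Let $H=A^TA$. The light blocks contribute a matrix of norm $2n\omega\le2$, so $I\preceq H\preceq3I$. With $U=AH^{-1/2}$ we have $\|U_j\|\le\|A_j\|$. The total coherence is therefore at most $2+2\omega n^2$.

Suppose that $S_D$ satisfies (1). Then $D=(S_DA)^T(S_DA)-H$ has norm at most $3\epsilon$. Only the block $A_{ab}$ involves both left group $a$ and right group $b$. Hence
$$E_aDF_b^T=T_{ab}-\omega I_r,$$
where the rank of $T_{ab}$ is at most the number of rows given to that block. These matrices tile an $nr\times nr$ submatrix of $D$, so (3) gives
$$\omega^2(n^2r-\widetilde M)\le9\epsilon^2nr .$$
Since $r\ge d/(4n)$, we conclude that
$$\omega^2n\ge18\epsilon^2\quad\Longrightarrow\quad\widetilde M\ge n^2r/2\ge nd/8. \tag{4}$$

**Proof of Theorem 1(b).** Let $\mu=\min\{\sqrt J,(\Lambda/\epsilon)^{2/3},\epsilon^{-2}\}$, and note that $\mu\le J_*\le d$. If $\mu<18$, take every block to be $I_d$. The claim follows because (1) forces $\widetilde M\ge d$.

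Otherwise, take
$$n=\lfloor\mu/18\rfloor,\qquad\omega=\min\{1/n,\ \Lambda/(6n^2)\}.$$
There are $n^2+2\le J/2$ blocks, and the total coherence is at most $2+\Lambda/3\le\Lambda$. Moreover,
$$\omega^2n=\min\{1/n,\ \Lambda^2/(36n^3)\}\ge18\epsilon^2 .$$
Now (4) gives $\widetilde M=\Omega(\mu d)$.

To bound each coherence, replace $A_j$ by $q_j=\lceil J\|U_j\|^2/(2\Lambda)\rceil$ blocks equal to $A_j/\sqrt{q_j}$. There are then at most $J$ blocks, each of spectral coherence at most $2\Lambda/J$, and the total coherence is unchanged. Sketches of the copies stack into a sketch of $A_j$, so the lower bound persists. ∎

**Proof of Proposition 1.** Take $n=\lfloor1/(18\epsilon^2)\rfloor$, $\omega=1/n$ and $d=2nr$. By (4), $\widetilde M=\Omega(d/\epsilon^2)$. Instead of padding, repeat each row of each light block $n$ times and divide it by $\sqrt n$. This preserves each block's Gram matrix and row space, and gives every block $N=nr$ rows of equal norm within the block.

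Here $H=2I+G$, where $G$ is symmetric with absolute row sums equal to $1$. By the binomial series, $H^{-1/2}$ has $\ell_1\to\ell_1$ norm at most $2^{-1/2}(1-1/2)^{-1/2}=1$.

Let $O$ be the orthogonal Hartley matrix, whose entries have magnitude at most $\sqrt{2/d}$, and put $U=AH^{-1/2}O$. Each row $a$ of $A$ has at most two nonzero entries. The corresponding row of $U$ thus has entries bounded by $\sqrt{2/d}\,\|a\|_1\le2\|a\|_2/\sqrt d$. Consequently,
$$\sum_jN\|U_j\|_\infty^2\le4\|A\|_F^2/d=8. \qquad∎$$

### 3.2 A hard matrix for multiplication

**Proof of Theorem 2(b).** Set
$$n=\Big\lfloor\min\Big\{\Lambda,\frac1{16\epsilon^2}\Big\}\Big\rfloor,\qquad\omega=\frac{2\epsilon}{\sqrt n},\qquad r=\Big\lfloor\frac{k-1}{4\epsilon\sqrt n}\Big\rfloor\ge\frac{k}{16\epsilon\sqrt n}.$$
Let $E,F_1,\dots,F_n$ select disjoint groups of $r$ coordinates, and put $W_j=\sqrt\omega\,(E+F_j)$. Append to $W_1$ one unit row supported on a further coordinate.

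Since $\omega(n+1)\le1$, we have $\|W\|=1$ and $\operatorname{sr}(W)=1+2\omega nr\le k$. There are $n$ nonzero blocks, so the total coherence is at most $n\le\Lambda$.

Let $D=(S_DW)^T(S_DW)-W^TW$, and suppose that $\|D\|\le\epsilon$. We have $EDF_j^T=T_j-\omega I_r$ with $\operatorname{rank}T_j\le M_j$. These matrices tile an $r\times nr$ submatrix of $D$. By (3), $\omega^2(nr-\widetilde M)\le\epsilon^2r$. Hence $\widetilde M\ge3nr/4=\Omega(k\sqrt n/\epsilon)$. ∎

## 4 Proof sketch

We outline the upper bounds here and prove them in the appendix.

A *compression* of positive semidefinite matrices $B_1,\dots,B_J$ is a family $C_j\succeq0$ with $\operatorname{range}(C_j)\subseteq\operatorname{range}(B_j)$. Its *size* is $\sum_j\operatorname{rank}C_j$, and its *error* is $\sum_j(C_j-B_j)$.

If $B_j=U_j^TU_j$, each such $C_j$ equals $(S_jU_j)^T(S_jU_j)$ for some $S_j$ with $\operatorname{rank}C_j$ rows. It therefore suffices to construct compressions of small size and small error.

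### 4.1 Removing half of the trace

The main lemma compresses half of the data while preserving prescribed linear measurements exactly. Orthogonality of matrices refers to the trace inner product.

**Lemma 1.** *Let $M,\nu,\alpha,\Lambda>0$. Let $B_1,\dots,B_J\succeq0$ be $d\times d$ matrices with sum $B$, and let $P$ be an orthogonal projection. Assume that*
$$\sum_j\|B_j\|\le\Lambda,\qquad\operatorname{tr}B\le\nu,\qquad\|PBP\|\le\alpha .$$
*Let $\mathcal L$ be a linear space of symmetric matrices with $\dim\mathcal L\le\nu M/(4\Lambda)$. Then there are a compression $(C_j)$ of size at most $2M+J$ and remainders $0\preceq B_j'\preceq B_j$ such that $\sum_j\operatorname{tr}B_j'\le\nu/2$, and $Z=\sum_j(C_j+B_j'-B_j)$ satisfies*
$$Z\perp\mathcal L,\qquad\|PZP\|\le64\sqrt{\alpha\nu/M}+3072\,\nu/M .$$

The number of exact constraints is the important feature. Reweighting $M$ rows provides $M$ free parameters. Moving them provides roughly $\nu/\Lambda$ parameters each, since $\nu/\Lambda$ plays the role of an average stable rank of the blocks.

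### 4.2 Subspace embedding guarantee

We apply Lemma 1 repeatedly to the remainders. At first we let $\mathcal L$ contain every symmetric matrix, so that no error is made. With about $M$ rows in total, this reduces the trace from $d$ to $\nu=\Lambda d^2/M$.

After that, we can still afford to make the error vanish on the eigenvectors of $B$ with eigenvalues above $\alpha\approx\Lambda d/M$. The remaining error has order $\sqrt{\alpha\nu/M}=\Lambda(d/M)^{3/2}$. Setting this equal to $\epsilon$ gives $M=d(\Lambda/\epsilon)^{2/3}$.

For matrix multiplication, we instead make the error vanish on the entries where the product of two singular values is large.

## 5 Conclusion

We determined the worst-case size of a block diagonal subspace embedding up to a constant, for $\Lambda\ge3$ and $d\ge J_*$. Spectral incoherence improves the dependence on the accuracy from $\epsilon^{-2}$ to exactly $\epsilon^{-2/3}$, while entrywise incoherence gives no improvement. For matrix multiplication, a factor $\log^2(1/\epsilon)$ and an additive term separate our bounds. We do not know whether these can be removed, or how much communication is needed to find optimal sketches.

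## Appendix A: Proof of Theorem 1(a)

### A.1 Known results

**Row selection.** The following is proved in [3], extending [2]. Suppose that $\|V\|\le1$, $\|V\|_F^2\le k$, $k\ge1$ and $0<\eta<1$. Then some diagonal $S$ with $O(k/\eta^2)$ nonzero entries satisfies $\|(SV)^T(SV)-V^TV\|\le\eta$.

**Fact 1.** *If $B=\sum_jB_j$ satisfies $\|B\|\le\alpha$ and $\operatorname{tr}B\le\nu$, then for every $\eta>0$ there is a compression of size $O(\alpha\nu/\eta^2)$ whose error has norm at most $\eta$.*

If $\eta\ge\|B\|$, take $C_j=0$. Otherwise, stack the matrices $(B_j/\|B\|)^{1/2}$ and select rows with accuracy $\eta/\|B\|$. In particular, Fact 1 gives the bound $O(d/\epsilon^2)$.

**Exact compression** [4, 5]. Among the compressions of $(U_j^TU_j)$ with zero error, take one of least size, with ranks $r_j$. Suppose that $\sum_j\binom{r_j+1}2>\binom{d+1}2$. Then there are symmetric $X_j$, not all zero, with $\operatorname{range}(X_j)\subseteq\operatorname{range}(C_j)$ and $\sum_jX_j=0$.

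Some $X_j$ has a negative eigenvalue. Increasing $t$ in $C_j+tX_j$ until a rank first drops contradicts minimality. Thus $\sum_j(r_j^2+r_j)\le d^2+d$. Since $\sum_jr_j\ge d$, we obtain $\sum_jr_j^2\le d^2$, and so $\sum_jr_j\le d\sqrt J$.

**Block sampling.** Consider independent $d\times d$ positive semidefinite matrices of norm at most $R$ whose means sum to $I$. For $0<\eta<1$, the matrix Chernoff bound [14] says that their sum is within $\eta$ of $I$ except with probability $2d\,e^{-\eta^2/(3R)}$.

Draw $T=O(\Lambda\epsilon^{-2}\log(2d))$ indices with probabilities $p_j\propto\|U_j\|^2$. Apply the bound to the matrices $U_j^TU_j/(Tp_j)$, each of norm at most $\Lambda/T$, with $\eta=\epsilon/8$. Merge repeated indices and divide by $1+\eta$. We obtain nonnegative multiples $B_j$ of $U_j^TU_j$, only $O(J_*)$ of them nonzero, with
$$\sum_jB_j\preceq I,\qquad\Big\|\sum_jB_j-I\Big\|\le\epsilon/4,\qquad\sum_j\|B_j\|\le\Lambda. \tag{5}$$

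### A.2 Proof of Lemma 1

**Rows.** Discard the zero blocks, and give block $j$
$$M_j=\big\lceil M\|B_j\|/\Lambda+M\operatorname{tr}B_j/\nu\big\rceil$$
rows. The total is at most $2M+J$. For a row $i$ of block $j$, put $\beta_i=B_j/M_j$. Then
$$\sum_i\beta_i=B,\qquad\|\beta_i\|\le\Lambda/M,\qquad\operatorname{tr}\beta_i\le\nu/M. \tag{6}$$

**The walk.** Let $h$ be the reciprocal of a large integer. Time $t$ runs from $0$ to $1$ in steps of $h$. We maintain vectors $v_i\in\mathbb R^d$ and symmetric matrices $Q_i$, $Z$ and $R$, all initially zero.

At each step we choose an orthogonal projection $\Pi$ on $\bigoplus_i\mathbb R^d$, specified below. For a sign vector $\xi$, put
$$z_i=\beta_i^{1/2}(\Pi\xi)_i,\qquad\Delta=\sum_i(z_iv_i^T+v_iz_i^T).$$
Let $\mathbb E$ denote the average over uniform $\xi$. Then $\mathbb Ez_i=0$ and $\mathbb Ez_iz_i^T=\beta_i^{1/2}\Pi_{ii}\beta_i^{1/2}\preceq\beta_i$. We pick one $\xi$ and update
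$$v_i\leftarrow v_i+\sqrt h\,z_i,\qquad Q_i\leftarrow Q_i+h\,\mathbb Ez_iz_i^T,$$
$$Z\leftarrow Z+\sqrt h\,\Delta,\qquad R\leftarrow R+h\sum_i(z_iz_i^T-\mathbb Ez_iz_i^T).$$
For any choices of $\Pi$ and $\xi$,
$$v_i\in\operatorname{range}(\beta_i),\qquad0\preceq Q_i\preceq t\beta_i,\qquad\sum_iv_iv_i^T=\sum_iQ_i+Z+R. \tag{7}$$

**The potential.** Set
$$\rho=16\nu/M,\qquad u_0=32\sqrt{\alpha\nu/M}+1536\,\nu/M,\qquad y=2\alpha+3u_0 .$$
These satisfy
$$u_0^2\ge1024\,\alpha\nu/M+1536\,u_0\nu/M=32\rho y. \tag{8}$$
Let $u=(1+t)u_0$ and $X=PZP$. When $\|X\|<u$, define
$$K=u^2P(u^2I-X^2)^{-1}P\succeq P,\qquad\Phi=\operatorname{tr}(K-P),\qquad\Psi=\operatorname{tr}(K^2-P).$$
We show that, for all small enough $h$, the steps can be chosen to maintain
$$\|X\|<u,\qquad\Theta:=y\Phi+\sum_i\|v_i\|^2+h^{-1/2}\|R\|_F^2\le3\nu t. \tag{9}$$
This holds at $t=0$. Assume that it holds at some $t<1$.

**Choosing the projection.** By (9), $\|R\|_F^2\le3\nu\sqrt h$, so $\|R\|\le u_0$ for small $h$. Let $G=P(B+\sum_iv_iv_i^T)P$. By (7), $\|G\|\le2\alpha+\|X\|+\|R\|\le y$. Also $\operatorname{tr}G\le\nu+\sum_i\|v_i\|^2$. Therefore
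$$\operatorname{tr}(KG)\le\operatorname{tr}G+y\Phi\le4\nu,\qquad\operatorname{tr}(K^2G)\le4\nu+y\Psi. \tag{10}$$

Call row $i$ *active* if $v_i^TKv_i+\operatorname{tr}(K\beta_i)\le\rho$. These quantities sum to $\operatorname{tr}(KG)$, so at most $M/4$ rows are inactive. Let $\Pi$ project onto the space of all $(g_i)$ such that $g_i=0$ for inactive $i$ and
$$\sum_i\big(\beta_i^{1/2}g_iv_i^T+v_ig_i^T\beta_i^{1/2}\big)\perp\mathcal L .$$
Then $\Delta\perp\mathcal L$ for every $\xi$, so $Z\perp\mathcal L$ is maintained.

The matrix $I-\Pi$ is the sum of the projection onto the inactive coordinates and a projection of rank at most $\dim\mathcal L$. By (6),
$$\sum_i\operatorname{tr}\big(\beta_i-\mathbb Ez_iz_i^T\big)\le\frac M4\cdot\frac\nu M+\frac\Lambda M\dim\mathcal L\le\frac\nu2. \tag{11}$$

**Choosing the signs.** By (9), the $v_i$ are bounded and $u-\|X\|$ is bounded away from zero, uniformly in $h$ and $t$. For small $h$, every $\xi$ therefore preserves $\|X\|<u$. We may also expand $\Phi$ to second order in $X$ and first order in $u$, with remainder $O(h^{3/2})$. The constant in this remainder may depend on the data, but not on $h$ or $t$.

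Work in an eigenbasis of $X$ on the range of $P$, with eigenvalues $x_a$. Put $r_a^\pm=1/(u\mp x_a)$. The eigenvalues of $K$ on this range are $\kappa_a=\frac u2(r_a^++r_a^-)$.

The first-order term in $\Delta$ has mean zero. By the resolvent expansion, the second-order term is $h$ times
$$\frac u2\sum_{a,b}\big[(r_a^+)^2r_b^++(r_a^-)^2r_b^-\big]\Delta_{ab}^2\le\frac4{u^2}\sum_{a,b}\kappa_a^2\kappa_b\Delta_{ab}^2=\frac4{u^2}\|K\Delta K^{1/2}\|_F^2 .$$

The last squared norm is a positive semidefinite quadratic form in $\Pi\xi$. The covariance of $\Pi\xi$ is $\Pi$, which is dominated by the projection onto the active coordinates. The mean can thus only increase if we replace $\Pi$ by that projection. This gives
$$\mathbb E\|K\Delta K^{1/2}\|_F^2\le2\sum_{i\text{ active}}\Big[\operatorname{tr}(K^2\beta_i)\,v_i^TKv_i+v_i^TK^2v_i\operatorname{tr}(K\beta_i)\Big]\le2\rho\operatorname{tr}(K^2G).$$

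For the change in $u$, we have
$$\partial_u\kappa_a=-2\kappa_a(\kappa_a-1)/u\le-(\kappa_a^2-1)/u .$$
Since $u\le2u_0$, increasing $u$ by $hu_0$ contributes at most $-h\Psi/2$.

By these estimates, (8) and (10), the mean change in $y\Phi$ is at most
$$h\Big[\frac{8\rho y}{u_0^2}(4\nu+y\Psi)-\frac{y\Psi}2\Big]+O(h^{3/2})\le h\nu+O(h^{3/2}).$$
The mean change in $\sum_i\|v_i\|^2$ is at most $h\nu$. The increment of $R$ has mean zero and norm $O(h)$, so the mean change in $h^{-1/2}\|R\|_F^2$ is $O(h^{3/2})$. For small $h$, some $\xi$ therefore increases $\Theta$ by at most $3\nu h$. Choosing it maintains (9).

**The limit.** At $t=1$, put $C_j=\sum_iv_iv_i^T$ and $B_j'=B_j-\sum_iQ_i$, with both sums over the rows of block $j$. By (7), $(C_j)$ is a compression of the required size, $0\preceq B_j'\preceq B_j$, and
$$\sum_j(C_j+B_j'-B_j)=Z+R .$$
Averaging (11) over the steps gives $\sum_j\operatorname{tr}B_j'\le\nu/2$. We also have $Z\perp\mathcal L$ and $\|PZP\|\le2u_0$.

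Finally, let $h\to0$. The terminal $v_i$ and $Q_i$ are bounded, so they converge along a subsequence. Since $R\to0$, (7) shows that $Z$ converges too. All the stated properties pass to the limit. ∎

### A.3 Subspace embedding guarantee

It remains to prove the middle bound in Theorem 1(a). Start with the nonzero matrices in (5). Let $\eta=c\epsilon$ for a small absolute constant $c$, and put
$$M=d(\Lambda/\eta)^{2/3},\qquad\nu_*=\Lambda d^2/M,\qquad\text{so that}\qquad\sqrt{\Lambda d\nu_*}/M=\eta .$$
We apply Lemma 1 to the successive remainders with $\nu=d,\,d/2,\,d/4,\dots$, and stop when $\nu\le\eta^2d$. There are $O(\log(1/\epsilon))$ stages. The remainders decrease in the semidefinite order, so their sum $B$ stays below $I$ and their norms sum to at most $\Lambda$. We write $M_\nu$ for the row parameter at stage $\nu$.

**Stages with $\nu\ge\nu_*$.** Take $M_\nu=4M\nu_*/\nu$, $P=I$ and $\alpha=1$. Since $\nu M_\nu/(4\Lambda)=d^2$, we may let $\mathcal L$ be the space of all symmetric matrices. Then $Z=0$. The parameters $M_\nu$ of these stages sum to at most $8M$.

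**Stages with $\nu<\nu_*$.** Put
$$s=\nu/\nu_*,\qquad M_\nu=4Ms^{1/4},\qquad\alpha=4\Lambda d/M_\nu .$$
Let $P$ project onto the eigenvectors of $B$ with eigenvalue at most $\alpha$. Its kernel has dimension at most $\nu/\alpha$. Let $\mathcal L$ consist of the symmetric matrices $X$ with $PXP=0$. Then
$$\dim\mathcal L\le d\nu/\alpha=\nu M_\nu/(4\Lambda),$$
so Lemma 1 applies. The condition $Z\perp\mathcal L$ means that $Z=PZP$. Since $\nu\le d\le\Lambda d$,
$$\|Z\|=O\Big(\frac{\sqrt{\Lambda d\nu}+\nu}{M_\nu}\Big)=O\Big(\frac{\sqrt{\Lambda d\nu}}{M_\nu}\Big)=O(\eta s^{1/4}).$$
The values of $s$ are below $1$ and halve at each stage. These stages therefore have total error $O(\eta)$, and their parameters $M_\nu$ sum to $O(M)$.

**The last remainder.** Its sum has norm at most $1$ and trace at most $\eta^2d$. Fact 1 compresses it with size $O(d)$ and error at most $\eta$.

Add all the compressions block by block. Every remainder in block $j$ has range inside that of $B_j$, so the sum is a compression of $(B_j)$. Its size is $O(M+J_*\log(1/\epsilon))$. Its error is the sum of the matrices $Z$ and the error of the last compression, and so has norm $O(\eta)$. For small enough $c$, this and (5) give (1). ∎

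## Appendix B: Proof of Theorem 2(a)

Take the thin singular value decomposition
$$\tfrac1{\sqrt2}\big[\,W/\|W\|\ \ \ Y/\|Y\|\,\big]=U\Sigma V^T .$$
Then $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma^2\le k$. Inspecting the off-diagonal block of the Gram matrix shows that (2) follows from
$$\Big\|\Sigma\Big(\sum_jC_j-I\Big)\Sigma\Big\|\le\epsilon/2, \tag{12}$$
where $(C_j)$ is a compression of $(U_j^TU_j)$. Since $\Sigma$ is invertible, Fact 1 applied to $(\Sigma U_j^TU_j\Sigma)$ gives the bound $O(k/\epsilon^2)$.

For the other bound, round each singular value $\sigma_a$ up to a power of two. This cannot decrease the left side of (12). Now $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma^2\le4k$. Start with the nonzero matrices in (5), and put
$$\eta=c\epsilon/\log(1/\epsilon),\qquad M=k\sqrt\Lambda/\eta,$$
where $c$ is a small absolute constant.

**Removing the tail.** Call $a$ a head index if $\sigma_a^2>\eta\sqrt\Lambda$. There are $d_0\le4k/(\eta\sqrt\Lambda)$ head indices. Let $R_j$ project onto the span of the head columns of $B_j^{1/2}$. Split $B_j$ into
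$$B_j^{\rm h}=B_j^{1/2}R_jB_j^{1/2},\qquad B_j^{\rm t}=B_j^{1/2}(I-R_j)B_j^{1/2}.$$

The head rows and columns of $B_j^{\rm t}$ vanish, and $\sum_jB_j^{\rm t}\preceq I$. Hence $\sum_j\Sigma B_j^{\rm t}\Sigma$ has norm at most $\eta\sqrt\Lambda$ and trace at most $4k$. By Fact 1, $(B_j^{\rm t})$ has a compression of size $O(M)$ whose error $D$ satisfies $\|\Sigma D\Sigma\|\le\eta$.

**Compressing the head.** We have $\sum_j\operatorname{tr}B_j^{\rm h}\le d_0\Lambda\le4M$. Apply Lemma 1 to $(B_j^{\rm h})$ and its successive remainders with $\nu=4M,\,2M,\dots$, and stop when $\nu\le\eta^2M$. At every stage, use the row parameter $M$, with $P=I$ and $\alpha=1$. Put
$$\theta=8k\sqrt{\Lambda/(\nu M)},$$
and let $\mathcal L$ consist of the symmetric matrices supported on the pairs $(a,b)$ with $\sigma_a\sigma_b>\theta$. The number of such pairs is at most
$$(\operatorname{tr}\Sigma^2)^2/\theta^2\le\nu M/(4\Lambda),$$
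so Lemma 1 applies. The resulting $Z$ vanishes on these pairs. Since $\nu\le4M$, it also satisfies $\|Z\|=O(\sqrt{\nu/M})$.

Let $P_p$ project onto the coordinates with $\sigma_a=2^{-p}$. Then
$$\Sigma Z\Sigma=\sum_{m\ge0:\ 2^{-m}\le\theta}2^{-m}\sum_{p+q=m}P_pZP_q .$$
The terms of each inner sum have mutually orthogonal row spaces and mutually orthogonal column spaces. Each inner sum thus has norm at most $\|Z\|$, and
$$\|\Sigma Z\Sigma\|\le2\theta\|Z\|=O(k\sqrt\Lambda/M)=O(\eta).$$

The last remainder has trace at most $\eta^2M$ and norm at most $1$. Fact 1 compresses it with size $O(M)$ and error at most $\eta$.

There are $O(\log(1/\eta))$ stages. The sum of all the compressions has size $O((M+J_*)\log(1/\eta))$, which is the claimed bound. Its error, multiplied by $\Sigma$ on both sides, has norm $O(\eta\log(1/\eta))$. This is at most $\epsilon/4$ for small enough $c$. Together with (5), it gives (12). ∎

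## Appendix C: Proof of Corollary 1

Let $r=b-Ax_*$ and $e=\hat x-x_*$. The normal equations give $\lambda x_*=A^Tr$ and
$$(A^TS_D^TS_DA+\lambda I)\,e=A^T(S_D^TS_D-I)\,r. \tag{13}$$
For a single $\lambda$, take $S_j=r_j^T/\|r_j\|$ on each block with $r_j\neq0$, and no rows elsewhere. The right side of (13) vanishes, so $\hat x=x_*$. This proves the remark before the corollary.

Now let $S_D$ be the embedding of $[A\ \,b]$ from Theorem 1(a), with accuracy $\delta=\sqrt\epsilon/4$. It has the stated size and does not depend on $\lambda$. For any $\lambda>0$, put
$$q=f(\hat x)-f(x_*)=\|Ae\|^2+\lambda\|e\|^2 .$$
Taking the inner product of (13) with $e$ gives
$$(1-\delta)q\le\delta\|Ae\|\|r\|\le\delta\sqrt{q\,f(x_*)} .$$
Hence $q\le4\delta^2f(x_*)\le\epsilon f(x_*)$. ∎
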